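# Sobolev acceleration for deep ReLU networks: exact wide dynamics and a speed limit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sobolev training* fits the input gradients of a target together with its values. We determine the infinite-width dynamics of backpropagated $H^1$ training for bias-free ReLU networks of any depth and for general input distributions. The limit is not tangent-kernel descent on the $H^1$ loss. Values act through the neural tangent kernel, but tangential derivatives act through the covariance kernel of the untrained network, which is smoother by two orders. For Gaussian inputs, Sobolev training accelerates every learnable frequency at every depth, by a bounded factor that is close to $3+1/d$ at high frequencies. For no admissible input distribution does it improve the exponent of the learning curve. For deep networks it converges on a class of inputs containing all rotation-invariant ones, yet it diverges for every step size on some inputs arbitrarily close to Gaussian.

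## 1 Introduction

In distillation and in scientific computing, the gradient of a target is often available along with its value. Sobolev training [2] adds the gradient mismatch to the loss. The $L^2$ error then often falls faster than under $L^2$ training [2, 3], an effect called *Sobolev acceleration*.

Oh, Lyu and Son [1] analyze this effect for shallow ReLU students and teachers with Gaussian inputs. For several neurons with structured initializations, they obtain a doubling of the linearized convergence rate. They name the extension to deeper networks and other inputs as a central open problem. We answer it for wide networks with all layers trained from random initialization.

There is a natural guess for the answer. A wide network follows gradient descent preconditioned by the neural tangent kernel (NTK) [4], and the $H^1$ norm weights frequency $k$ by about $k^2$. One therefore expects convergence for all inputs, with an acceleration that grows like $k^2$.

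Both expectations are false. *When a ReLU network with $L$ hidden layers backpropagates a tangential derivative, each of its $L+1$ weight matrices contributes the same kernel, namely the covariance kernel of the network at initialization.* The eigenvalues of this kernel are smaller than those of the NTK by a factor of order $k^{2}$, which cancels the gain from the Sobolev norm. The dynamics also mixes two different preconditioners, so it need not decrease the loss.

- We prove that $H^1$ training at width $m$ follows an explicit linear recursion up to an error $m^{-1/6+o(1)}$, at every depth (Theorem 2.3).
- For Gaussian inputs, we prove acceleration at every depth and compute its size (Theorem 2.5).
- For general inputs, we prove that the squared error is never $o(t^{-3/d})$. Plain $L^2$ training of deep networks already achieves $O(t^{-3/d})$ on ReLU teachers (Theorem 2.6).
- We give a sufficient condition on the inputs for global convergence (Theorem 2.7), and show that some condition is necessary (Theorem 2.8).

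### 1.1 Related works

Lu, Blanchet and Ying [5] prove Sobolev acceleration for kernel methods, and Fisher et al. [7] analyze Sobolev training of random features. In both cases the features are fixed. Yu, Yang and Townsend [6] change the spectral bias of a shallow network by applying a Sobolev norm to its sampled outputs, and Zeng and Wang [10] move the derivatives onto test functions. Their losses depend only on network values, so they do not backpropagate through the input gradient.

The closest work besides [1] is that of Cocola and Hand [8]. They treat wide two-layer ReLU networks on a finite sample by means of a symmetric kernel. They obtain it by differentiating the input gradient with the activation pattern held fixed, which leaves out the jumps caused by changes of pattern. Theorem 2.8 shows that no description by a symmetric positive semidefinite kernel holds for population training. It is known that automatic differentiation drops the Dirac mass in the second derivative of ReLU, and [9] documents numerical consequences. Nonsymmetric tangent kernels also arise, for a different reason, with surrogate gradients [11]. To our knowledge, the limit found here has not been identified before.

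Our proofs use the arc-cosine kernels of [12], the count of pattern changes of Allen-Zhu, Li and Song [13], the Gaussian conditioning of Arora et al. [14], and the eigenvalue asymptotics of Bietti and Bach [15].

## 2 Theoretical results on Sobolev acceleration

### 2.1 Problem setup

Fix $d\ge3$ and $L\ge1$, and let $\sigma(s)=\sqrt2\max(s,0)$. The student has $L$ hidden layers of width $m$:
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sigma(z^l)/\sqrt m,\qquad g(x;w)=W^{L+1}h^L .$$
The initial parameter $w_0=(W^1,\dots,W^{L+1})$ has independent $N(0,1)$ entries. Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\tau$.

**Assumption 2.1 (Teacher).** The target $f$ is Lipschitz, and $f(sx)=sf(x)$ for $s>0$.

Every bias-free ReLU network qualifies.

**Assumption 2.2 (Population).** The input $x$ is almost surely nonzero and has all moments. Its direction $u=x/|x|$ has a density $p\in C^1(S)$ with respect to $\tau$, and $v(u)=p(u)\,\mathbb E[\,|x|^2\mid u\,]$ is bounded. We set $q=p+v$.

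For $N(0,I_d)$ we have $p=1$ and $v=d$. Both assumptions are in force throughout. By $H^1$ training we mean
$$w_{t+1}=w_t-\eta\,\mathbb E_x\,\partial_w\Big[\tfrac12(g-f)^2+\tfrac12|\nabla_xg-\nabla_xf|^2\Big](x;w_t). \tag{1}$$
Here $\partial_w$ is computed by backpropagation, with $\sigma'(0)=0$ and $\sigma''=0$. This is the update field of standard libraries and the one computed in [1]. The expectation may be replaced by an average over a fresh batch of at least $m^{2/3}$ samples. In $L^2$ training the derivative term is dropped.

By homogeneity, we regard the residual $r_t=g(\cdot\,;w_t)-f$ as a function on $S$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\tau)$, and $\nabla$, $\operatorname{div}$, $\Delta$ are the spherical operators.

### 2.2 Exact dynamics for wide networks of any depth

Let $\kappa(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$, and let $\kappa_l$ be its $l$-fold iterate, with $\kappa_0(\rho)=\rho$. The covariance kernel and the NTK are
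$$K=\kappa_L,\qquad \Theta=\sum_{l=0}^L\kappa_l\prod_{j=l}^{L-1}\kappa'(\kappa_j).$$
The same letters denote the integral operators with kernels $K(u\cdot u')$ and $\Theta(u\cdot u')$. Define
$$T_{H^1}r=\Theta(qr)-(L+1)\,K\big(\operatorname{div}(p\nabla r)\big),\qquad T_{L^2}r=\Theta(vr). \tag{2}$$
Both are compact on $L^2(\tau)$ (Appendix A.1). Let $g_\infty$ be the centered Gaussian process with covariance $K$.

**Theorem 2.3 (Wide limit).** *Consider $H^1$ or $L^2$ training, and let $T$ be the corresponding operator. Fix $\eta,\epsilon,N>0$ and $t\in\mathbb N$. For all large $m$, with probability at least $1-m^{-N}$,*
$$\|r_t-(I-\eta T)^tr_0\|\le m^{-1/6+\epsilon}.$$
*Moreover, $r_t$ converges in law in $L^2(\tau)$ to $(I-\eta T)^t(g_\infty-f)$.*

**Remark 2.4 ($K$ versus $\Theta$).** NTK descent on the $H^1$ loss has the operator $\Theta(qr-\operatorname{div}(p\nabla r))$. The results below all come from the replacement of $\Theta$ by $(L+1)K$ in the second term. Giving the derivative term of (1) a weight $\omega>0$ amounts to replacing $x$ by $x/\sqrt\omega$ and $\eta$ by $\omega\eta$, so Theorems 2.3 and 2.6 cover every weight.

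We measure progress by the limiting errors
$$\mathcal E_t^{H^1}=\mathbb E\|(I-\eta T_{H^1})^t(g_\infty-f)\|^2,\qquad \mathcal E_t^{L^2}=\mathbb E\|(I-\eta T_{L^2})^t(g_\infty-f)\|^2 .$$
These also describe typical runs. The limit in Theorem 2.3 is Gaussian, so by the Markov and Carbery–Wright [16] inequalities its squared norm lies in $[a\mathcal E_t,\mathcal E_t/a]$ with probability $1-O(\sqrt a)$.

### 2.3 $H^1$ acceleration for Gaussian inputs

Let $\hat K_k$ and $\hat\Theta_k$ be the eigenvalues of $K$ and $\Theta$ on spherical harmonics of degree $k$. Call $k$ *learnable* if $\hat\Theta_k>0$. All degrees are learnable when $L\ge2$. When $L=1$, the odd degrees $k\ge3$ are not.

**Theorem 2.5 (Size of the acceleration).** *Let $x\sim N(0,I_d)$. Both operators in (2) are diagonal in spherical harmonics, and the following holds.*

1. *On a learnable degree $k$, the ratio of their eigenvalues is*
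$$\alpha_k=1+\frac1d+\frac{(L+1)\,k(k+d-2)\,\hat K_k}{d\,\hat\Theta_k}>1 .$$
2. *Let $A=\kappa_{L-1}'(0)$. Along even $(+)$ and odd $(-)$ learnable degrees,*
$$\alpha_k\longrightarrow 3+\frac1d\pm\frac{2(L-1)A}{L(L+1)\pm2A}.$$
*The last term has modulus at most $1/5$, vanishes for $L=1$, and tends to $0$ as $L\to\infty$.*
3. *There is an integer $C=C(d,L)$ such that, if $0<\eta\|T_{H^1}\|\le1/2$, then for every teacher and every $t\ge1$,*
$$\mathcal E^{L^2}_{Ct}\le\mathcal E^{H^1}_t<\mathcal E^{L^2}_t .$$

Thus Sobolev acceleration persists at every depth, and it is worth at most a constant factor in the number of steps. The operator of Remark 2.4 would instead give the unbounded ratio $1+(1+k(k+d-2))/d$.

### 2.4 General inputs

#### 2.4.1 The exponent of the learning curve

**Theorem 2.6 (Speed limit).**

1. *For every depth, teacher, input distribution and step size $\eta>0$,*
$$\limsup_{t\to\infty}t^{3/d}\,\mathcal E_t^{H^1}>0 .$$
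2. *Suppose that $L\ge2$, that $\inf v>0$, and that $f$ is a bias-free ReLU network of any size. Then $\mathcal E_t^{L^2}=O(t^{-3/d})$ for every sufficiently small $\eta$.*

#### 2.4.2 Convergence and divergence

**Theorem 2.7 (Global convergence).** *Let $L\ge2$. There is $c_0=c_0(d,L)>0$ with the following property. If $\|q/\bar q-1\|_{C^1}\le c_0$ for some constant $\bar q>0$, then $\mathcal E_t^{H^1}\to0$ for every teacher and every sufficiently small $\eta$.*

This covers rotation-invariant inputs, and centered Gaussians with covariance near the identity. Closeness in $C^1$ cannot be replaced by statistical closeness.

**Theorem 2.8 (Divergence near the Gaussian).** *Let $L\ge1$ and $d\ge3$. Arbitrarily close to $N(0,I_d)$, in both total variation and $2$-Wasserstein distance, there is an input distribution satisfying Assumption 2.2 and $\inf v>0$ for which*
$$\mathcal E_t^{H^1}\ge c\,(1+\eta\lambda)^{2t}$$
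*for every teacher, every $\eta>0$ and every $t$. The constants $c,\lambda>0$ depend only on $d$, $L$ and the distribution.*

For $L\ge2$, $L^2$ training on the same inputs learns every bias-free ReLU teacher, by Theorem 2.6.

## 3 Conclusion

We identified the dynamics of backpropagated Sobolev training for wide ReLU networks of any depth. Acceleration by a constant factor, as found in [1] for shallow networks, extends to all depths under Gaussian inputs. No input distribution gives a better exponent, and a small perturbation of the Gaussian can cause divergence.

The results concern bias-free networks in the NTK parametrization, with the width sent to infinity before the number of steps. They do not describe feature learning or small batches. They also do not apply to smooth activations or finite-difference losses, which appear in several experiments of [1] and may accelerate more strongly.

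## A Proof of theorems

### A.1 The two kernels

Write $\Lambda_k=k(k+d-2)$, and let $N_k\asymp k^{d-2}$ be the dimension of the harmonics of degree $k$.

We use the case $\nu=1/2$ of [15, Theorem 1], in the following form. Let $F\in C^\infty[0,\pi]$. The kernel $F(\angle(u,u'))$ has eigenvalues
$$C_d\,\big(-F'(0)+(-1)^kF'(\pi)+o(1)\big)\,k^{-d}, \tag{3}$$
where $C_d>0$ depends only on $d$. The differentiability hypothesis of that theorem holds because $F(\arccos\rho)$ is a smooth function of $\sqrt{1\mp\rho}$ near $\rho=\pm1$.

**Lemma A.1.** *The functions $K(\cos\theta)$, $K'(\cos\theta)$ and $\Theta(\cos\theta)$ are smooth on $[0,\pi]$. We have $\hat\Theta_k\ge\hat K_k>0$, except when $L=1$ and $k\ge3$ is odd, where both vanish. Along learnable degrees,*
$$\hat\Theta_k\sim\frac{C_d}{\pi k^{d}}\Big(\frac{L(L+1)}2+(-1)^kA\Big),\qquad \Lambda_k\hat K_k\sim\frac{d\,C_d}{\pi k^{d}}\big(L+(-1)^kA\big).$$

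*Proof.* Put $\theta_l=\arccos\kappa_l(\cos\theta)$. We have
$$\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}=1-\frac{\theta^2}2+\frac{\theta^3}{3\pi}+O(\theta^4),$$
and this lies in $[0,1)$ for $\theta>0$. Hence $\theta_1=2\arcsin\sqrt{(1-\kappa)/2}$ is smooth on $[0,\pi]$, and so is $\theta_l=\theta-l\theta^2/(3\pi)+O(\theta^3)$. The smoothness claims follow from
$$K=\cos\theta_L,\qquad K'=\prod_{j<L}\Big(1-\frac{\theta_j}\pi\Big),\qquad\Theta=\sum_{l=0}^L\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).$$

The kernel $-\Delta K=-\partial_\theta^2K+(d-2)\cos\theta\,K'$ is also smooth in $\theta$, and its eigenvalues are $\Lambda_k\hat K_k$. Near $\theta=0$,
$$\Theta=L+1-\frac{L(L+1)}{2\pi}\theta+O(\theta^2),\qquad-\Delta K=d-1-\frac{dL}\pi\theta+O(\theta^2). \tag{4}$$
At $\theta=\pi-\phi$ we have $\kappa=\phi^3/(3\pi)+O(\phi^4)$ and $\kappa'=\phi/\pi$. Therefore $K=\text{const}+A\phi^3/(3\pi)+O(\phi^4)$, and only the term $l=0$ of $\Theta$ has a linear part:
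$$\Theta=\text{const}-\frac A\pi\phi+O(\phi^2),\qquad-\Delta K=-\frac{dA}\pi\phi+O(\phi^2).$$
Now (3) gives the asymptotics. Note that $A=1$ for $L=1$, while $0<A\le\kappa'(0)=1/2$ for $L\ge2$.

The Taylor coefficients of $\kappa$ are positive in degree one and in all even degrees, and zero otherwise. For $L\ge2$ all coefficients of $K$ are positive, because they dominate a positive multiple of those of $\kappa^2$. The coefficients of $\Theta-K$ are nonnegative. Each kernel $\rho^k$ is positive semidefinite, with a positive eigenvalue in degree $k$. For $L=1$, the odd parts of $K$ and $\Theta$ are linear. These facts give the positivity statement. ∎

For $r\in H^1(S)$, definition (2) reads
$$T_{H^1}r(u)=\int\Big[\Theta(u\cdot u')\,q(u')r(u')+(L+1)K'(u\cdot u')\,p(u')\,u\cdot\nabla r(u')\Big]d\tau(u'). \tag{5}$$
By Lemma A.1, the kernels $\Theta(u\cdot u')$ and $K'(u\cdot u')$ are Lipschitz on $S\times S$. Thus $T_{H^1}$ is bounded on $H^1(S)$. Integrating by parts turns (5) into an operator with a bounded kernel, so $T_{H^1}$ is compact on $L^2(\tau)$. The same statements hold for $T_{L^2}$.

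### A.2 Proof of Theorem 2.3

Write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,N>0$ we have $\mathbb P(\|X\|>m^\epsilon Y)\le m^{-N}$ for large $m$, uniformly in the inputs and indices involved. Norms of vectors are Euclidean and norms of matrices are operator norms.

Such bounds may be integrated over the inputs. By Fubini and Markov, the set of inputs where a bound fails by a factor $m^\epsilon$ has measure $\prec m^{-N}$ for every $N$, and all our integrands have supremum $\prec m^{C}$.

Define
$$D^l=\operatorname{diag}(\sigma'(z^l))/\sqrt m,\qquad J^l=D^lW^lJ^{l-1},\qquad\beta^l=(W^{l+1})^\top b^{l+1},\qquad b^l=D^l\beta^l,$$
with $J^0=I_d$ and $b^{L+1}=1$. Then $h^l=J^lx$ and $\nabla_xg=(W^{L+1}J^L)^\top$. For $c\in\mathbb R^d$, set
$$\Phi(x;w)c=\big(b^l(J^{l-1}c)^\top\big)_{l=1}^{L+1}.$$
This is the backpropagated parameter gradient of $c\cdot\nabla_xg$, and $\partial_wg=\Phi(x;w)x$. By homogeneity, $\nabla_xr=r(u)u+\nabla r(u)$. So (1) becomes
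$$w_{t+1}-w_t=-\eta\int\Phi(u;w_t)\,c_t(u)\,d\tau+\xi_t,\qquad c_t=q\,r_t\,u+p\nabla r_t, \tag{6}$$
where $\xi_t$ is the sampling error. For $L^2$ training, replace $(p,q)$ by $(0,v)$ throughout.

We use three facts about the initialization.

**(F1)** We have $W^l\prec\sqrt m$ and $\|D^l\|\le\sqrt{2/m}$. So a product of equally many weight matrices (or transposes) and matrices $D$ is $\prec1$. The entries of $W^lJ^{l-1}$ are Gaussian given the lower layers, so they are $\prec1$. Consequently the entries of $h^l$, $l\ge1$, are $\prec m^{-1/2}$.

**(F2)** If a matrix $M$ depends only on the hidden layers, the entries of $M(W^{L+1})^\top$ are $\prec\|M\|$. In particular, the entries of $\beta^l$ are $\prec1$.

**(F3)** Fix $u,u'\in S$ and $1\le l<L$, and let $P_l$ project onto $\operatorname{span}(h^l(u),h^l(u'))$. Condition on $W^{l+1}P_l$ and on all other weight matrices. This fixes every $h^j$ and $D^j$ at $u$ and $u'$. The conditional law of $W^{l+1}(I-P_l)$ is that of $W'(I-P_l)$, where $W'$ is an independent Gaussian matrix.

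Below, $\theta$ is the angle between $u$ and $u'$, and $\rho=\cos\theta$. Since $0\le\kappa(s)\le(1+s)/2$,
$$1-|\kappa_l(\rho)|\ge2^{-l-1}\sin^2\theta. \tag{7}$$

**Lemma A.2 (Kernel at initialization).** *For a unit vector $c\perp u'$, up to errors $O_\prec(m^{-1/2}/\sin\theta)$,*
$$\langle\Phi(u;w_0)u,\Phi(u';w_0)u'\rangle=\Theta(\rho),\qquad\langle\Phi(u;w_0)u,\Phi(u';w_0)c\rangle=(L+1)K'(\rho)\,u\cdot c .$$

*Proof.* For any $c$,
$$\langle\Phi(u)u,\Phi(u')c\rangle=\sum_{l=0}^{L}\langle b^{l+1}(u),b^{l+1}(u')\rangle\,\langle h^l(u),J^l(u')c\rangle. \tag{8}$$
Condition on the first $l$ layers. The coordinates of $W^{l+1}h^l(u)$, $W^{l+1}h^l(u')$ and $W^{l+1}J^l(u')c$ are independent copies of a centered Gaussian triple $(Z,Z',\dot Z)$. Each coordinate average below equals its conditional mean up to $O_\prec(m^{-1/2})$.

If $\hat\rho$ is the correlation of $Z$ and $Z'$, then [12]
$$\mathbb E\,\sigma(Z)\sigma(Z')=\|h^l(u)\|\|h^l(u')\|\,\kappa(\hat\rho),\qquad\mathbb E\,\sigma'(Z)\sigma'(Z')=\kappa'(\hat\rho).$$
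As $\kappa$ is Lipschitz, induction gives $\langle h^l(u),h^l(u')\rangle=\kappa_l(\rho)+O_\prec(m^{-1/2})$, including for $u=u'$. The elementary bound $|\kappa'(s)-\kappa'(s')|\le|s-s'|/\sqrt{1-s^2}$ and (7) then give
$$\kappa'(\hat\rho)=\kappa'(\kappa_l(\rho))+O_\prec(m^{-1/2}/\sin\theta).$$
The same expansion holds for $\operatorname{tr}\big(D^{l+1}(u)D^{l+1}(u')\big)$.

*Forward factor.* Let $c\perp u'$. By symmetry, $\mathbb E\,\sigma(Z')\sigma'(Z')\dot Z=\mathbb EZ'\dot Z$. Hence $\langle h^l(u'),J^l(u')c\rangle\prec m^{-1/2}$ by induction. We may therefore write $\dot Z=aZ'+Y$, with $a\prec m^{-1/2}$ and $Y$ independent of $Z'$. Gaussian integration by parts, conditionally on $Z'$, gives
$$\mathbb E\,\sigma(Z)\sigma'(Z')Y=\kappa'(\hat\rho)\,\mathbb EZY.$$
By induction and the chain rule,
$$\langle h^l(u),J^l(u')c\rangle=\kappa_l'(\rho)\,u\cdot c+O_\prec(m^{-1/2}/\sin\theta).$$

*Backward factor.* Let $l<L$. By (F2), $P_l\beta^l\prec1$, since $P_l$ has rank at most two. Likewise $P_lW'^\top b^{l+1}\prec1$. By (F3), we may thus replace $b^l$ by $D^lW'^\top b^{l+1}$ at both inputs, with error $O_\prec(m^{-1/2})$. Concentration over the columns of $W'$ yields
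$$\langle b^l(u),b^l(u')\rangle=\operatorname{tr}\big(D^l(u)D^l(u')\big)\,\langle b^{l+1}(u),b^{l+1}(u')\rangle+O_\prec(m^{-1/2}).$$
For $l=L$ this holds directly, because $W^{L+1}$ is independent of the hidden layers. So the first factor in (8) equals $\prod_{j=l}^{L-1}\kappa'(\kappa_j(\rho))$ up to the allowed error.

For $c=u'$, the sum (8) is now $\Theta(\rho)$. For $c\perp u'$, each of its $L+1$ terms is $K'(\rho)\,u\cdot c$. ∎

**Lemma A.3 (Stability).** *Let $\tilde w,\hat w$ be parameters at distance $\prec1$ from $w_0$, depending on $w_0$ in any way. Then:*

1. *$g(u;\tilde w)\prec1$, $\ \nabla_xg(u;\tilde w)\prec m^{1/6}$, $\ \Phi(u;\tilde w)\prec1$, and $\Phi(u;\tilde w)-\Phi(u;w_0)\prec m^{-1/6}$.*
2. *For unit $c$, $\ \langle\Phi(u;\tilde w)u,\Phi(u';\hat w)c\rangle-\langle\Phi(u;w_0)u,\Phi(u';w_0)c\rangle\prec m^{-1/3}/\sin\theta$.*
3. *If $|u-u'|\le m^{-1/3}$, then $\Phi(u;w_0)-\Phi(u';w_0)\prec m^{-1/6}$.*

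*Proof.* (1) Tildes mark quantities at $\tilde w$, and unmarked quantities are at $w_0$. By (F1) and induction, $\tilde z^l-z^l\prec1$ and $\tilde h^l-h^l\prec m^{-1/2}$. In particular $g(u;\tilde w)\prec1$.

A unit can switch only if $|z_i^l|\le m^{-1/3}$ or $|\tilde z_i^l-z_i^l|>m^{-1/3}$. Each condition holds for $\prec m^{2/3}$ indices. Thus $E^l=\tilde D^l-D^l$ has $\prec m^{2/3}$ nonzero entries, each of size $\sqrt{2/m}$. The entry bound in (F1) gives $E^lW^lJ^{l-1}\prec m^{-1/6}$. The identity
$$\tilde J^l-J^l=\tilde D^l\tilde W^l(\tilde J^{l-1}-J^{l-1})+\tilde D^l(\tilde W^l-W^l)J^{l-1}+E^lW^lJ^{l-1} \tag{9}$$
then gives $\tilde J^l-J^l\prec m^{-1/6}$. The backward recursion has the same form, and $E^l\beta^l\prec m^{-1/6}$ by (F2). Hence $\tilde b^l-b^l\prec m^{-1/6}$. This proves the bounds on $\Phi$.

Next, put $s^l=E^l\tilde W^l\tilde J^{l-1}c$ for unit $c$. By the estimates just proved, $s^l\prec m^{-1/6}$. It has $\prec m^{2/3}$ nonzero entries, so $\|s^l\|_{\ell^1}\prec m^{1/6}$. Moreover,
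$$(\tilde J^l-J^l)c=D^lW^l(\tilde J^{l-1}-J^{l-1})c+s^l+O_\prec(m^{-1/2}).$$
Iterating, and arguing in the same way for $b^l$, we obtain
$$(\tilde J^l-J^l)c=\sum_{j=1}^{l}F^{l,j}s^j+O_\prec(m^{-1/2}),\qquad\tilde b^l-b^l=\sum_{j=l}^{L}B^{l,j}\bar s^j+O_\prec(m^{-1/2}). \tag{10}$$
Here $\bar s^j=E^j(\tilde W^{j+1})^\top\tilde b^{j+1}$ also satisfies $\|\bar s^j\|_{\ell^1}\prec m^{1/6}$, and
$$F^{l,j}=D^lW^l\cdots D^{j+1}W^{j+1},\qquad B^{l,j}=D^l(W^{l+1})^\top\cdots D^{j-1}(W^j)^\top.$$
These matrices depend only on the initialization and the input, and they equal $I$ when $j=l$. Since $W^{L+1}F^{L,j}=(\beta^j)^\top$,
$$c\cdot\nabla_xg(u;\tilde w)=\sum_j\beta^j\cdot s^j+O_\prec(1)\prec m^{1/6}.$$

(2) If $\sin\theta<m^{-1/6}$, the claim follows from (1). Otherwise we bound the change in each factor of (8).

In the backward factor, the product of the two perturbations is $\prec m^{-1/3}$. By (F1) and (F2), the entries of $B^{l,j}(u)^\top b^l(u')$ are $\prec m^{-1/2}$, and the same holds with $u,u'$ exchanged. By (10), each cross term is therefore $\prec m^{1/6}m^{-1/2}=m^{-1/3}$.

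In the forward factor, $h^l(u)$ changes by $O_\prec(m^{-1/2})$. By (10), it suffices to prove that the entries of $F^{l,j}(u')^\top h^l(u)$ are $\prec m^{-1/2}/\sin\theta$. For $j=l$, this is part of (F1). For $j<l$, the vector equals $(W^{j+1})^\top y$, where $y\prec m^{-1/2}$ is fixed by the conditioning in (F3) at layer $j$. We split it in two.

- The part $(I-P_j)(W^{j+1})^\top y$ is conditionally Gaussian, so its entries are $\prec m^{-1/2}$.
- The part $P_j(W^{j+1})^\top y$ is a combination of $h^j(u)$ and $h^j(u')$, and has norm $\prec1$. By (7), the Gram matrix of these two vectors has least eigenvalue at least $2^{-j-1}\sin^2\theta-O_\prec(m^{-1/2})$. As $\sin^2\theta\ge m^{-1/3}$, the coefficients are $\prec1/\sin\theta$. The entry bound on $h^j$ finishes the estimate.

(3) By (F1), $h^{l-1}(u')-h^{l-1}(u)\prec m^{-1/3}$. Each entry of $z^l(u')-z^l(u)$ is Gaussian given the lower layers, so it is $\prec m^{-1/3}$. Hence $D^l(u')-D^l(u)$ has $\prec m^{2/3}$ nonzero entries. Apply (9) and its backward version, with tildes now denoting the input $u'$. ∎

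*Proof of Theorem 2.3.* Let $\bar r_t=(I-\eta T)^tr_0$ and $e_t=r_t-\bar r_t$. By (F1), $\|r_0\|_{H^1}\prec1$, so $\|\bar r_t\|_{H^1}\prec1$. We prove by induction that
$$w_t-w_0\prec1,\qquad\|e_t\|\prec m^{-1/6}. \tag{11}$$
This is trivial for $t=0$. Assume it at time $t$.

By Lemma A.3(1), $r_t(u)\prec1$, $c_t(u)\prec m^{1/6}$ and $\|\nabla e_t\|\prec m^{1/6}$. Given the past, the norm of a single sample gradient has $n$-th moment $\prec m^{n/6}$ for every $n$. The Marcinkiewicz–Zygmund inequality in Hilbert space therefore gives $\xi_t\prec m^{1/6}m^{-1/3}=m^{-1/6}$.

*The parameter step.* Write $\Phi_0=\Phi(\cdot\,;w_0)$. The integral in (6) equals
$$\int\big(\Phi(\cdot\,;w_t)-\Phi_0\big)c_t\,d\tau+\int\Phi_0\,(qr_tu+p\nabla\bar r_t)\,d\tau+\int\Phi_0\,p\nabla e_t\,d\tau .$$
The first two terms are $\prec1$. For the third, let $\bar\Phi$ be the average of $\Phi_0$ against a smooth rotation-invariant mollifier of radius $m^{-1/3}$. By Lemma A.3(3), $\bar\Phi-\Phi_0\prec m^{-1/6}$ and $\nabla\bar\Phi\prec m^{1/3}m^{-1/6}=m^{1/6}$. Integrating the $\bar\Phi$ part by parts gives
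$$\int\Phi_0\,p\nabla e_t\,d\tau\ \prec\ m^{-1/6}\|\nabla e_t\|+m^{1/6}\|e_t\|\ \prec\ 1 .$$
Hence $w_{t+1}-w_0\prec1$.

*The function step.* Let $w(s)=w_t+s(w_{t+1}-w_t)$. Every preactivation is piecewise polynomial in $s$. On each piece it either has finitely many zeros or vanishes identically, so the chain rule holds for almost every $s$:
$$r_{t+1}(u)-r_t(u)=\int_0^1\big\langle\Phi(u;w(s))u,\;w_{t+1}-w_t\big\rangle\,ds .$$
Insert (6), and apply Lemma A.3(2) and Lemma A.2 along an orthonormal basis containing $u'$. The main term is $-\eta Tr_t(u)$, by (5). The error is
$$\prec\ m^{-1/6}+m^{1/6}m^{-1/3}\int\frac{d\tau(u')}{\sin\theta}\ \prec\ m^{-1/6},$$
where the integral is finite because $d\ge3$. Thus $e_{t+1}=(I-\eta T)e_t+O_\prec(m^{-1/6})$ in $L^2(\tau)$. Since $T$ is bounded on $L^2(\tau)$, this proves (11) at time $t+1$.

Finally, $g(\cdot\,;w_0)$ is Gaussian given the hidden layers, and its covariance $\langle h^L(u),h^L(u')\rangle$ tends to $K$. Also, $\mathbb E\|g(\cdot\,;w_0)\|_{H^1}^2$ is bounded in $m$, so the laws are tight in $L^2(\tau)$ by Rellich's theorem. Hence $r_0\to g_\infty-f$ in law, and the second claim follows. ∎

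From now on, $r_t$ denotes the limiting residual $(I-\eta T)^t(g_\infty-f)$.

### A.3 Proof of Theorem 2.5

Here $p=1$, $v=d$ and $q=d+1$. The eigenvalues of the two operators are
$$\lambda_k^{L^2}=d\,\hat\Theta_k,\qquad\lambda_k^{H^1}=(d+1)\hat\Theta_k+(L+1)\Lambda_k\hat K_k .$$
This gives (1). By Lemma A.1,
$$\alpha_k\to1+\frac1d+\frac{2(L+1)(L\pm A)}{L(L+1)\pm2A},$$
which rearranges to (2). For $L\ge2$ we have $A\le1/2$, so the correction term has modulus at most $(L-1)/(L^2+L-1)\le1/5$.

For (3), let $f_k$ be the component of $f$ of degree $k$. For either method,
$$\mathcal E_t=\sum_k(1-\eta\lambda_k)^{2t}\big(\|f_k\|^2+N_k\hat K_k\big).$$
Take an integer $C\ge2\sup_k\alpha_k$, which is finite by (2). On learnable degrees,
$$(1-\eta\lambda_k^{L^2})^C\le e^{-2\eta\lambda_k^{H^1}}\le1-\eta\lambda_k^{H^1}<1-\eta\lambda_k^{L^2}.$$
On the other degrees both eigenvalues vanish. ∎

### A.4 Proof of Theorem 2.6

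Let $\Pi_n$ project onto the degrees above $n$. By Lemma A.1,
$$\mathbb E\|\Pi_nr_0\|^2=\|\Pi_nf\|^2+\sum_{k>n}N_k\hat K_k,\qquad\sum_{k>n}N_k\hat K_k\asymp n^{-3}. \tag{12}$$

(1) The adjoint of $T=T_{H^1}$ is
$$T^*\phi=q\,\Theta\phi-(L+1)\big(p\,\Delta K\phi+\nabla p\cdot\nabla K\phi\big).$$
Lemma A.1 gives $\|\Pi_nT\|=\|T^*\Pi_n\|\le Cn^{-d}$. Put $a_t=(\mathcal E_t^{H^1})^{1/2}$, and apply $\Pi_n$ to the identity $r_0=r_t+\eta\sum_{s<t}Tr_s$. By (12) and Minkowski's inequality,
$$c\,n^{-3/2}\le a_t+C\eta\,n^{-d}\sum_{s<t}a_s .$$
Suppose that $a_t=o(t^{-3/(2d)})$, and take $n=\lceil t^{1/d}\rceil$. Since $3/(2d)<1$, the right side is $o(n^{-3/2})$, a contradiction.

(2) The teacher is linear on each cell cut out by finitely many hyperplanes. Let $f_\delta$ be its rotation-invariant mollification at radius $\delta=1/n$. Within distance $\delta$ of the hyperplanes, a set of measure $O(\delta)$, we have $f-f_\delta=O(\delta)$ and $\Delta f_\delta=O(1/\delta)$. Elsewhere these quantities are $O(\delta^2)$ and $O(1)$. Hence
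$$\|\Pi_nf\|\le\|f-f_\delta\|+n^{-2}\|\Delta f_\delta\|\le Cn^{-3/2}.$$
So $\mathbb E\|\Pi_nr_0\|^2\le Cn^{-3}$ for all $n\ge1$.

Let $T=T_{L^2}$. Then $(I-\Pi_n)r_0=Ty$, where $y=v^{-1}\Theta^{-1}(I-\Pi_n)r_0$. Summing over dyadic blocks of degrees gives $\mathbb E\|y\|^2\le Cn^{2d-3}$.

The operator $T$ is self-adjoint and nonnegative on $L^2(v\tau)$, whose norm is equivalent to $\|\cdot\|$. For small $\eta$, we have $\|(I-\eta T)^t\|\le1$ and $\|(I-\eta T)^tT\|\le1/(\eta t)$ in that space. Thus
$$\mathcal E_t^{L^2}\le C\big(n^{-3}+n^{2d-3}(\eta t)^{-2}\big).$$
Take $n=\lceil t^{1/d}\rceil$. ∎

### A.5 Proof of Theorem 2.7

Let $M=K^{-1}\Theta$. By Lemma A.1 its eigenvalues are $\asymp1+k^2$, so $\|r\|_1^2=\langle r,Mr\rangle$ defines a norm equivalent to that of $H^1(S)$. We have $T_{H^1}=KG$, where
$$Gr=M(qr)-(L+1)\operatorname{div}(p\nabla r).$$
The operator $G$ is bounded from $H^1$ to $H^{-1}$. Multiplication by $q-\bar q$ has norm at most $C(d,L)\,c_0\,\bar q$ for $\|\cdot\|_1$. Hence, for small $c_0$,
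$$\langle r,Gr\rangle=\bar q\|r\|_1^2+\langle r,M((q-\bar q)r)\rangle+(L+1)\int p|\nabla r|^2d\tau\ge\frac{\bar q}2\|r\|_1^2 .$$

Put $\|r\|_K^2=\langle r,K^{-1}r\rangle$. Then $\|KGr\|_K^2=\langle Gr,KGr\rangle\le C\|r\|_1^2$. Let $y\in H^1$ satisfy $\|r_0-y\|_K<\infty$. For small $\eta$,
$$\|r_{s+1}-y\|_K^2-\|r_s-y\|_K^2=-2\eta\langle r_s-y,Gr_s\rangle+\eta^2\|KGr_s\|_K^2\le-c\eta\|r_s\|_1^2+C\eta\|y\|_1^2 .$$
Summing over $s$ gives
$$\frac1{t+1}\sum_{s=0}^t\|r_s\|_1^2\le\frac{C\|r_0-y\|_K^2}{\eta(t+1)}+C\|y\|_1^2 . \tag{13}$$

We pass to the last iterate by a standard duality argument (see [17]). Estimate (13) also holds for the iterates of $Q=I-\eta KG^*$. Taking $y$ equal to the initial point shows that $\frac1{t+1}\sum_{s\le t}\|Q^s\phi\|_1^2\le C\|\phi\|_1^2$ for all $\phi\in H^1$. For each $s\le t$,
$$\frac{\bar q}2\|r_t\|_1^2\le\langle Gr_t,r_t\rangle=\langle Gr_s,Q^{t-s}r_t\rangle .$$
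Averaging over $s$ and using Cauchy–Schwarz bounds $\|r_t\|_1^2$ by a constant times the left side of (13).

Now take $y=\Pi_nr_0$ in (13), and take expectations. This gives $\limsup_t\mathcal E_t^{H^1}\le C\,\mathbb E\|\Pi_nr_0\|_1^2$. Since $f\in H^1$ and $\sum_kk^2N_k\hat K_k<\infty$, the right side tends to zero as $n\to\infty$. ∎

### A.6 Proof of Theorem 2.8

We put extra weight on values at the corners of a small square, and on derivatives at the midpoints of two opposite sides. The two kinds of data act through different kernels, and their interaction matrix has a negative determinant.

**Step 1: the distribution.** Fix $\varepsilon\in(0,1/2)$. We choose $h>0$ small and then $\delta\ll h$. The four corners $c$ and the two midpoints $z_\pm$ are
$$c=\big(\pm h,\pm h,\sqrt{1-2h^2},0,\dots,0\big),\qquad z_\pm=\big(0,\pm h,\sqrt{1-h^2},0,\dots,0\big).$$
Let $\varphi_y$ be a smooth probability density on $S$, depending only on the distance to $y$ and supported within distance $\delta$ of $y$. Let $\varphi_C$ and $\varphi_Z$ be its averages over the corners and over the midpoints.

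Draw $u$ with density $p=1-\varepsilon+\varepsilon\varphi_Z$, draw $R\sim\chi_d$ independently, and set
$$x=R\,\sqrt{1+\varepsilon\varphi_C(u)}\;u .$$
Assumption 2.2 holds, with
$$v=dp+b\varphi_C\ge d/2,\qquad q=(d+1)p+b\varphi_C,\qquad b=d\varepsilon(1-\varepsilon).$$
Couple $x$ with a Gaussian $x_0=Ru_0$ by taking $u=u_0$ with probability $1-\varepsilon$. For small $\delta$, this gives $\mathbb P(x\ne x_0)\le2\varepsilon$ and $\mathbb E|x-x_0|^2\le5d\varepsilon$. So the distribution is as close to Gaussian as required.

**Step 2: reduction.** Write $T_{H^1}=T_0+V$, where $T_0$ is $1-\varepsilon$ times the operator for Gaussian inputs. Its eigenvalues satisfy $0\le\mu_k\le C(1+k)^{-d}$.

For $\lambda>0$, let $\Theta_\lambda$ and $K_\lambda$ be the kernels obtained by multiplying $\hat\Theta_k$ and $\hat K_k$ by $\lambda/(\lambda+\mu_k)$. With $a=(L+1)\varepsilon$, the operator $V_\lambda=\lambda(\lambda+T_0)^{-1}V$ is
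$$V_\lambda r(u)=\Theta_\lambda\big[(b\varphi_C+(d+1)\varepsilon\varphi_Z)r\big](u)+a\int\nabla_{u'}K_\lambda(u\cdot u')\cdot\nabla r(u')\,\varphi_Z(u')\,d\tau(u').$$
We have $T_{H^1}r=-\lambda r$ if and only if $(\lambda+V_\lambda)r=0$.

A kernel with eigenvalues $\omega_k$ equals $\sum_k\omega_kN_k\mathsf P_k(u\cdot u')$, where $\mathsf P_k$ is the Gegenbauer polynomial with $\mathsf P_k(1)=1$. We have $|\mathsf P_k|\le1$ and $|\mathsf P_k'|\le\mathsf P_k'(1)=\Lambda_k/(d-1)$. By Bernstein's inequality, the derivatives of order $j$ of $\mathsf P_k(u\cdot u')$ on $S\times S$ are $O(k^j)$, and
$$|\mathsf P_k'(\cos\theta)-\mathsf P_k'(1)|\le\mathsf P_k'(1)\min(2,k^2\theta^2).$$
Put $s_\lambda=K_\lambda'(1)$. For $\lambda\le1$, Lemma A.1 now gives
$$\|\Theta-\Theta_\lambda\|_{C^2(S\times S)}\le C\sum_{k\ge1}\min(1,k^{-d}/\lambda)\le C\lambda^{-1/d}, \tag{14}$$
$$s_\lambda\ge C^{-1}\!\!\sum_{\substack{k\ge\lambda^{-1/d}\\k\text{ even}}}\!\!k^{-2}\ge C^{-1}\lambda^{1/d},\qquad|K_\lambda'(\cos\theta)-s_\lambda|\le C\sum_{k\ge1}\frac{\min(1,k^2\theta^2)}{k^2}\le C\theta, \tag{15}$$
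where $C$ may change from one occurrence to the next. The series for $K_\lambda$ and $\Theta-\Theta_\lambda$ converge in $C^2(S\times S)$, uniformly for $\lambda\ge h^2$. So both are bounded and continuous in $\lambda$, in that norm, on this range.

**Step 3: a determinant.** Let $c_{++}$ be the corner with both signs positive. Define $\ell_1r=r(c_{++})$ and $\ell_2r=e_1\cdot\nabla r(z_+)$, where $e_1$ is the first coordinate vector. Set
$$U(u)=\frac14\sum_c\operatorname{sgn}(c_1)\,\Theta_\lambda(u\cdot c),\qquad Y(u)=\frac12\sum_\pm K_\lambda'(u\cdot z_\pm)\,u_1,$$
$$\mathcal D(\lambda)=\det\begin{pmatrix}\lambda+b\,\ell_1U&a\,\ell_1Y\\b\,\ell_2U&\lambda+a\,\ell_2Y\end{pmatrix}.$$

Take $\lambda=h^2$, let $h\to0$, and put $\gamma=L(L+1)/(2\pi)$. The $C^2$ kernel $\Theta-\Theta_\lambda$ has zero gradient on the diagonal. By (4) and (14), for $0<\theta\le4h$,
$$\partial_\theta\,\Theta_\lambda(\cos\theta)=-\gamma+O(h^{1-2/d})=-\gamma+o(1).$$
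To leading order, the distances from $c_{++}$ to the corners are $0,2h$ (for $c_1>0$) and $2h,2\sqrt2h$ (for $c_1<0$). The distances from $z_+$ are $h$ and $\sqrt5h$, each twice. At $z_+$, the derivative in direction $e_1$ of the angle $\theta$ to $c$ is $-c_1/\sin\theta$. Therefore
$$\ell_1U\sim\frac{\gamma h}{\sqrt2},\qquad\ell_2U\sim\frac\gamma2\Big(1+\frac1{\sqrt5}\Big).$$
By (15) and $d\ge3$, we have $h=o(s_\lambda)$. So $\ell_1Y\sim s_\lambda h$ and $\ell_2Y\sim s_\lambda$. The terms $\lambda=h^2$ on the diagonal are negligible, and
$$\mathcal D(h^2)=\frac{ab\gamma\,s_\lambda h}2\Big(\sqrt2-1-\frac1{\sqrt5}+o(1)\Big).$$
Since $\sqrt2<1.42<1+1/\sqrt5$, we can fix $h$ with $\mathcal D(h^2)<0$. For this $h$, we have $\mathcal D(\lambda)=\lambda^2+O(\lambda)$ as $\lambda\to\infty$. Fix $\lambda_1>h^2$ with $\mathcal D(\lambda_1)>0$.

**Step 4: a negative eigenvalue.** Let $X$ be the Banach space of $C^1$ functions on $S$ that are odd in $u_1$ and even in $u_2$. The kernel $\Theta_\lambda$ is Lipschitz, and it is $C^1$ away from $u'=\pm u$. It therefore maps a bounded function $\phi$ to a $C^1$ function of norm at most $C\|\phi\|_{L^1}$. Together with the symmetry of the construction, this shows that $V_\lambda$ maps $X$ to itself. Define
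$$U_\delta=\Theta_\lambda\Big[\frac14\sum_c\operatorname{sgn}(c_1)\varphi_c\Big],\qquad\ell_2^\delta r=\int e_1\cdot\nabla r\;\varphi_{z_+}\,d\tau,$$
$$\mathcal Fr=b\,(\ell_1r)\,U_\delta+a\,(\ell_2^\delta r)\,Y,\qquad\mathcal R=V_\lambda-\mathcal F.$$

We claim that $\|\mathcal R\|_{X\to X}\to0$ as $\delta\to0$, uniformly for $\lambda\in[h^2,\lambda_1]$. Let $\|r\|_{C^1}\le1$.

- On the support of $\varphi_c$, we have $r=\operatorname{sgn}(c_1)\ell_1r+O(\delta)$. On the support of $\varphi_Z$, oddness gives $r=O(\delta)$. So the first term of $V_\lambda r$ is $b(\ell_1r)U_\delta+O(\delta)$ in $C^1$.
- Since $K_\lambda\in C^2(S\times S)$, replacing $u'$ by $z_\pm$ in the vector $\nabla_{u'}K_\lambda(u\cdot u')$ costs $o(1)$ in $C^1$. By symmetry, $\int\nabla r\,\varphi_{z_\pm}d\tau=(\ell_2^\delta r)e_1$. So the second term is $a(\ell_2^\delta r)Y+o(1)$.

This proves the claim. For small $\delta$, let $\mathcal S=(I+\mathcal R/\lambda)^{-1}$. Define $\mathcal D_\delta$ like $\mathcal D$, with $U,Y,\ell_2$ replaced by $\mathcal SU_\delta,\mathcal SY,\ell_2^\delta$. It is continuous on $[h^2,\lambda_1]$.

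As $\delta\to0$, the functions $U_\delta$ stay bounded in $C^1$. They converge to $U$ uniformly on $S$, and in $C^1$ near $z_+$. Hence $\mathcal D_\delta(\lambda)\to\mathcal D(\lambda)$ for each $\lambda$. For small $\delta$, the function $\mathcal D_\delta$ thus changes sign and vanishes at some $\lambda\in(h^2,\lambda_1)$.

Let $(\alpha,\beta)\ne0$ be a null vector of the corresponding matrix, and set
$$r=-\lambda^{-1}\mathcal S(b\alpha U_\delta+a\beta Y).$$
Then $(\ell_1r,\ell_2^\delta r)=(\alpha,\beta)$. Hence $r\ne0$ and $(\lambda+\mathcal R)r=-\mathcal Fr$. By Step 2, $T_{H^1}r=-\lambda r$.

**Step 5: growth for every teacher.** Since $T_{H^1}$ is compact, there is a unit vector $\psi\in L^2(\tau)$ with $T_{H^1}^*\psi=-\lambda\psi$. Suppose that $\langle\psi,K\psi\rangle=0$. Then Lemma A.1 gives $K\psi=\Theta\psi=0$, so $T_{H^1}^*\psi=0$, a contradiction. Therefore
$$\mathcal E_t^{H^1}\ge\mathbb E\langle\psi,r_t\rangle^2=(1+\eta\lambda)^{2t}\big(\langle\psi,K\psi\rangle+\langle\psi,f\rangle^2\big),$$
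and the theorem holds with the constant $\langle\psi,K\psi\rangle>0$. ∎
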